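# Optimum Linear Transmit-Receive Processing with QoS Constraints for Multiuser Channels with Common Eigenmodes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear transmit-receive processing between a base station and any number of noncooperating users. Channel knowledge is perfect, and each substream has its own mean-square error (MSE) requirement. The whitened channels are assumed to have common eigenmodes at the base station, as in multicarrier systems whose base station has one antenna. The processing may extend across all modes and over a block of any length.

For both the uplink and the downlink, we prove that every linear scheme is dominated, in the limit of long blocks, by orthogonal access with a Fourier pre-rotation of each substream. No substream has a larger MSE and no mode carries more power. The infimum of the required power over all block lengths is therefore the value of a convex problem with scalar variables. The same argument shows that, with Gaussian codebooks and interference treated as noise, the rate region is that of frequency division with time sharing.

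The main step is a matrix inequality that reduces a nonconvex weighted MSE problem exactly to an assignment problem. We also show that common eigenmodes are necessary: without them, orthogonal access is strictly suboptimal in the uplink for some requirements and power weights.

## 1 Introduction

Linear precoders and equalizers are the usual means of sharing a channel among several data substreams at low complexity. When each substream must reach a given Quality of Service (QoS), the designer wants the linear processing that meets all requirements with the least power.

For a single link, Palomar, Lagunas, and Cioffi solved this problem completely [1]. Using majorization, they showed that the optimal transmitter rotates the data symbols and then sends them over the channel eigenmodes with a multi-level water-filling. The rotation mixes all substreams, so it requires joint processing at both ends.

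In a multiuser system, joint processing is available only at the base station. As the authors of [1] observe, only suboptimal methods were available in this case, both for multi-antenna users [2] and for single-antenna multicarrier CDMA [3]. Later general algorithms guarantee convergence to stationary points (e.g., [4]). The underlying structural question is whether users with linear receivers should overlap, as in CDMA, or be kept apart, as in OFDMA.

Several partial answers are known.

- Viswanath, Anantharam, and Tse [5] found the admissible requirements and the least total received power for CDMA over flat channels.
- Luo, Davidson, Giannakis, and Wong [6] showed that minimizing the *unweighted sum* of the MSEs is a convex problem, solved by subcarrier allocation when the channels are diagonal. This is the closest earlier result. It uses the fact that this sum depends only on the total received covariance, which fails for individual requirements and for unequal weights.
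- Multicarrier transmission maximizes the sum rate under joint decoding [7].
- Once frequency division is *imposed*, time sharing makes its optimization convex [8]. This gives no bound on nonorthogonal schemes.

On the other side, Hellings and Utschick [9] showed that parallel multi-antenna broadcast channels with linear transceivers need not be separable: coding across carriers can give higher rates. They later classified special cases and described the question as open in most scenarios [10]. For the two-user flat single-antenna interference channel with Gaussian inputs and interference treated as noise, they showed that time sharing makes symbol extensions and improper signals unnecessary [11].

This paper solves the multiuser QoS problem for all channels with common eigenmodes when the block length is unrestricted. The numbers of users and substreams, the gains, and the requirements are arbitrary. We show that orthogonal access with a pre-rotation matches any linear scheme on every MSE and every mode power simultaneously (Theorem 2). This gives a convex formulation (Theorem 3) and proves separability for single-antenna base stations (Corollary 2). We also show that these are exactly the channels on which orthogonal uplink access is always optimal (Theorem 4). To our knowledge, these results and the inequality behind them (Theorem 1) are new. For a fixed block length, the convex problem is in general only a lower bound.

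Section 2 sets up the model and Section 3 collects the mathematical tools. Section 4 treats the receivers. Sections 5 and 6 contain the main results, for weighted MSEs and for individual requirements. Section 7 gives the converse, Section 8 practical points, Section 9 examples, and Section 10 the conclusions.

We write $(x)^+=\max(0,x)$ and use $e_i$ for the $i$th unit vector. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2 Signal Model

A base station with $N$ dimensions serves $K$ users. User $k$ has the whitened channel $H_k\in\mathbb C^{N\times n_k}$. There are $L$ substreams, possibly more than $N$, and substream $i$ belongs to user $k(i)$. The symbols $x_i$ are uncorrelated, with zero mean and unit energy. The noise is white, circularly symmetric, and Gaussian with unit variance, and is independent of the symbols.

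Substream $i$ has a vector $a_i\in\mathbb C^N$ at the base station and a vector $b_i\in\mathbb C^{n_{k(i)}}$ at its user. The two links are

$$\text{uplink:}\quad y=\sum_j H_{k(j)}b_jx_j+\mathbf n,\qquad \hat x_i=a_i^Hy,$$

$$\text{downlink:}\quad y_k=H_k^H\sum_j a_jx_j+\mathbf n_k,\qquad \hat x_i=b_i^Hy_{k(i)}.$$

Put $s_i=H_{k(i)}b_i$, $S=[s_1,\dots,s_L]$, and $A=[a_1,\dots,a_L]$. Then

$$\mathrm{MSE}_i^{\rm UL}=\|S^Ha_i-e_i\|^2+\|a_i\|^2,\qquad \mathrm{MSE}_i^{\rm DL}=\|A^Hs_i-e_i\|^2+\|b_i\|^2. \tag{1}$$

The uplink cost is the weighted power $\sum_i w_{k(i)}\|b_i\|^2$, with given weights $w_k>0$. The downlink cost is $\|A\|_F^2$, and there we set $w_k=1$.

**Common eigenmodes.** The channels have *common eigenmodes* if the matrices $H_kH_k^H$ commute. Equivalently, there is an orthonormal basis $\{u_n\}$ with

$$H_kH_k^H=\sum_{n=1}^N\lambda_n^{(k)}u_nu_n^H,\qquad 1\le k\le K. \tag{2}$$

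This holds in a multicarrier system with one base station antenna and noise uncorrelated across carriers, whatever the number of antennas at the users. It also holds when all users see the same MIMO channel up to a scalar. We assume (2) everywhere except in Section 7, and write $\lambda_{ni}=\lambda_n^{(k(i))}$.

For each $k$, the vectors $v_{nk}=H_k^Hu_n/(\lambda_n^{(k)})^{1/2}$ with $\lambda_n^{(k)}>0$ are orthonormal. The uplink power of substream $i$ on mode $n$ is $p_{ni}=|v_{n,k(i)}^Hb_i|^2$, with $p_{ni}=0$ if $\lambda_{ni}=0$. Thus

$$|u_n^Hs_i|^2=\lambda_{ni}p_{ni},\qquad \sum_np_{ni}\le\|b_i\|^2. \tag{3}$$

The downlink power on mode $n$ is $q_n=\sum_i|u_n^Ha_i|^2$.

**Block processing.** A scheme of block length $T$ uses the channels $I_T\otimes H_k$ and sends $T$ symbols of each substream. Every symbol has its own pair of vectors and may be spread over all modes and slots. All powers are counted per channel use.

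The quantity $\mathrm{MSE}_i$ is the average over the $T$ symbols of substream $i$. The schemes we construct give these symbols equal MSEs, so the results also hold when the requirement is imposed on each symbol.

## 3 Matchings and Matrix Inequalities

This section lists the standard results used in the proofs.

**Definition 1.** The set $\mathcal D$ consists of the nonnegative $N\times L$ matrices $\alpha$ whose row and column sums are at most one. Its elements with entries in $\{0,1\}$ are called *matchings*.

**Lemma 1** (Birkhoff, Egerváry; see [12]). *The set $\mathcal D$ is the convex hull of the matchings. For any weights $W_{ni}\ge0$,*

$$\max_{\alpha\in\mathcal D}\sum_{n,i}\alpha_{ni}W_{ni}=\min\Big\{\sum_n\xi_n+\sum_i\eta_i:\ \xi_n,\eta_i\ge0,\ \xi_n+\eta_i\ge W_{ni}\Big\}.$$

**Lemma 2** [13]. *If $X\succeq Y\succ0$, then $X^{-1/2}\preceq Y^{-1/2}$. For arbitrary conformable matrices, $\|XY\|_1\le\|X\|_F\|Y\|_F$.*

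**Lemma 3** (Horn [14, 9.B.2]). *If the real vector $y$ majorizes $x$, then $Q^H\mathrm{diag}(y)Q$ has diagonal $x$ for some unitary $Q$.*

**Lemma 4.** *Let $\mathcal C$ be a nonempty closed convex subset of the nonnegative orthant that is preserved when coordinates are increased. If $c^Tz\ge\inf_{z'\in\mathcal C}c^Tz'$ for every strictly positive $c$, then $z\in\mathcal C$.*

*Proof.* Otherwise some $c$ satisfies $c^Tz<\inf_{\mathcal C}c^Tz'$. This $c$ is nonnegative because the infimum is finite. Adding a small positive number to all its entries preserves the strict inequality, which is a contradiction. ∎

We also use, for $\alpha,s\ge0$, the function

$$\phi(\alpha,s)=\frac{\alpha s}{\alpha+s}=\min_{z\in\mathbb R}\{\alpha z^2+s(1-z)^2\},\qquad\phi(0,0)=0.$$

It is continuous, concave, nondecreasing, and homogeneous of degree one, hence superadditive. It is 1-Lipschitz in $\alpha$, and $\phi(\alpha,s)<\alpha$ when $\alpha>0$.

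## 4 Optimum Receive Processing

Each MSE in (1) is a convex quadratic function of its own receive vector, so the Wiener filter minimizes all of them at once. In the uplink,

$$\min_a\ \|S^Ha-e_i\|^2+\|a\|^2=\big[(I+S^HS)^{-1}\big]_{ii}. \tag{4}$$

With the Wiener filter, a symbol on either link has $\mathrm{MSE}=1/(1+\mathrm{SINR})$, where SINR is its signal to interference-plus-noise ratio. SINR requirements are thus MSE requirements, and so are bit error rate requirements under the Gaussian approximation [1]. We therefore consider

$$\mathrm{MSE}_i\le\rho_i,\qquad 0<\rho_i<1,\qquad 1\le i\le L. \tag{5}$$

## 5 Optimum Transmit Processing with Weighted MSEs

We first attach a weight to each MSE and a price to the power of each substream on each mode. The resulting problem is nonconvex. The majorization argument of [1] does not apply to it, because rotating the columns of $S$ changes the cost. It nevertheless has an exact solution.

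**Theorem 1.** *For any $\omega_i>0$ and $d_{ni}>0$,*

$$\min_{S\in\mathbb C^{N\times L}}\ \sum_i\omega_i^2\big[(I+S^HS)^{-1}\big]_{ii}+\sum_{n,i}d_{ni}^2|S_{ni}|^2=\sum_i\omega_i^2-W, \tag{6}$$

*where*

$$W=\max_{\alpha\in\mathcal D}\sum_{n,i}\alpha_{ni}\big((\omega_i-d_{ni})^+\big)^2. \tag{7}$$

*A minimizer has $|S_{ni}|^2=(\omega_i/d_{ni}-1)^+$ on an optimal matching of (7) and zeros elsewhere.*

*Proof.* See Appendix A.

Since the prices are arbitrary, the theorem yields a statement about a single matrix.

**Corollary 1.** *For every $S\in\mathbb C^{N\times L}$ there is $\alpha\in\mathcal D$ such that*

$$\big[(I+S^HS)^{-1}\big]_{ii}\ \ge\ 1-\sum_n\phi(\alpha_{ni},|S_{ni}|^2),\qquad1\le i\le L. \tag{8}$$

*Proof.* See Appendix B.

Equality holds when $S$ is a multiple of a unitary matrix $U$ and $\alpha_{ni}=|U_{ni}|^2$. An earlier result of the same kind is due to Elsner and Friedland [15]: if a square $S$ has all singular values at least one, then $(|S_{ni}|^2)$ dominates a doubly stochastic matrix entrywise.

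## 6 Optimum Transmit Processing with Individual MSE QoS Constraints

The right side of (8) has an operational meaning. An *allocation* is a pair $(\alpha,p)$ with $\alpha\in\mathcal D$ and $p_{ni}\ge0$. Here $\alpha_{ni}$ is the fraction of time for which substream $i$ owns mode $n$. Define

$$m_i(\alpha,p)=1-\sum_n\phi(\alpha_{ni},\lambda_{ni}p_{ni}).$$

**Lemma 5.** *For every allocation and every $T$, on either link, there is a scheme of block length $T$ in which different substreams occupy disjoint pairs of mode and slot. Substream $i$ transmits only on the modes, with power at most $p_{ni}$ on mode $n$. Each of its symbols has MSE at most $m_i(\alpha,p)+N/T$.*

*Proof.* Let $\alpha'_{ni}=\lfloor T\alpha_{ni}\rfloor/T$. Give substream $i$ a total of $T\alpha'_{ni}$ slots of mode $n$. The row sums allow these slots to be disjoint, and by the column sums each substream receives at most $T$ of them.

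Multiply the $T$ symbols of the substream by the unitary discrete Fourier transform (DFT) matrix. Send one output in each assigned slot with energy $p_{ni}/\alpha'_{ni}$, along $v_{n,k(i)}$ in the uplink or $u_n$ in the downlink. Send nothing if $\lambda_{ni}=0$, and discard the remaining outputs.

The receiver applies scalar Wiener filters, estimates the discarded outputs by zero, and inverts the DFT. The errors are uncorrelated before this inversion. Each symbol therefore has their average variance, which is $m_i(\alpha',p)\le m_i(\alpha,p)+N/T$. ∎

The main result is that no linear scheme improves on such allocations.

**Theorem 2.** *Let the channels have common eigenmodes, and consider any linear scheme of any block length.*

*(a) In the uplink, if the scheme has mode powers $p_{ni}$, there is $\alpha\in\mathcal D$ with $m_i(\alpha,p)\le\mathrm{MSE}_i$ for all $i$.*

*(b) In the downlink, if the scheme has mode powers $q_n$, there is an allocation with $\sum_ip_{ni}\le q_n$ for all $n$ and $m_i(\alpha,p)\le\mathrm{MSE}_i$ for all $i$.*

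*Proof.* See Appendix B.

The allocation respects every average power budget and every limit on average mode powers that the original scheme respects. The theorem thus applies to any continuous design criterion that is monotone in the MSEs and mode powers. For the QoS problem it gives the following.

**Theorem 3.** *Let the channels have common eigenmodes. On either link, the infimum of the cost over all linear schemes of all block lengths that satisfy (5) equals the optimal value $P^\star$ of the convex problem*

$$\begin{aligned}\min_{\alpha\in\mathcal D,\ p\ge0}\quad&\sum_{n,i}w_{k(i)}p_{ni}\\ \text{s.t.}\quad&\sum_n\phi(\alpha_{ni},\lambda_{ni}p_{ni})\ge1-\rho_i,\qquad1\le i\le L.\end{aligned} \tag{9}$$

*The problem is feasible if and only if every nonempty set $\mathcal I$ of substreams satisfies*

$$\sum_{i\in\mathcal I}(1-\rho_i)<\big|\{n:\lambda_{ni}>0\text{ for some }i\in\mathcal I\}\big|. \tag{10}$$

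*In that case, for all large $T$, the construction of Lemma 5 meets (5) with cost $P^\star+O(1/T)$.*

*Proof.* See Appendix C.

For one user, (10) is the feasibility condition of [1]. Conditions of this type are also known for broadcast channels [16]. The new content of Theorem 3 is the value of the power.

Problem (9) is a second-order cone program with $O(NL)$ variables. Indeed, $\phi(\alpha,s)\ge t$ is equivalent to $t\le\alpha$ together with $\alpha^2\le(\alpha-t)(\alpha+s)$. Its solution has the following form.

**Proposition 1.** *If (9) is feasible, there are water-levels $\mu_i^{1/2}\ge0$ such that every optimal allocation satisfies*

$$p_{ni}=\alpha_{ni}\Big(\mu_i^{1/2}(w_{k(i)}\lambda_{ni})^{-1/2}-\lambda_{ni}^{-1}\Big)^+,$$

*and $\alpha$ maximizes $\sum_{n,i}\alpha_{ni}\big((\mu_i^{1/2}-(w_{k(i)}/\lambda_{ni})^{1/2})^+\big)^2$ over $\mathcal D$. Terms with $\lambda_{ni}=0$ are read as zero.*

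*Proof.* See Appendix C.

Theorem 2 also determines the rates attainable without interference cancellation.

**Corollary 2.** *Let the channels have common eigenmodes. Let each user have any number of independent circularly symmetric Gaussian symbols, linearly precoded over a block of any length. Suppose that these symbols are decoded jointly, with the other users treated as noise. Then the mutual informations per channel use satisfy*

$$R_k\le\sum_n\beta_{nk}\log\big(1+\lambda_n^{(k)}\pi_{nk}/\beta_{nk}\big) \tag{11}$$

*for some $\beta,\pi\ge0$ with $\sum_k\beta_{nk}\le1$. In the uplink, $\pi_{nk}$ is the power of user $k$ on mode $n$. In the downlink, $\sum_k\pi_{nk}\le q_n$. Terms with $\beta_{nk}=0$ are zero.*

*Proof.* See Appendix D.

Frequency division with time sharing attains the right side of (11). The closed rate region of all these linear schemes is therefore the FDMA region, which can be computed as in [8].

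## 7 Channels without Common Eigenmodes

For general channels, call an uplink scheme *orthogonal* if the received vectors $s_i$ of different users are orthogonal. The schemes of Lemma 5 are of this kind.

**Theorem 4.** *Suppose that $H_1H_1^H$ and $H_2H_2^H$ do not commute, and let the other users be silent. Then there are substreams, requirements $\rho_i\in(0,1)$, weights $w_1,w_2>0$, and $\delta>0$ with the following property. Some linear uplink scheme with $T=1$ satisfies (5) at a cost $P$, while every orthogonal scheme satisfying (5), of any block length, costs at least $P+\delta$.*

*Proof.* See Appendix E.

Combined with Theorem 3, this shows that orthogonal uplink access approaches the linear optimum for all requirements and weights if and only if the channels have common eigenmodes.

## 8 Practical Implementation Issues

### 8.1 Short Blocks

Multicarrier systems often have many carriers and few service classes. The benefit of long blocks is then worth only a few carriers.

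**Proposition 2.** *Let (9) be feasible, and let the substreams form $J$ classes, each with one user and one value of $\rho_i$. One can add at most $2J$ modes, each with the gains of an existing mode, so that the enlarged system satisfies (5) with $T=1$, cost at most $P^\star$, and at most one user on each mode.*

*Proof.* See Appendix F.

Once the modes are assigned, each user can apply the single-link design of [1].

### 8.2 Widely Linear Processing

For circularly symmetric symbols, treating real and imaginary parts separately gives no further gain. In the real representation, normalized to unit variances, the channels still satisfy (2), with each mode repeated twice. A widely linear scheme then obeys (1) with real vectors and two real symbols per complex symbol. The averaging in Appendix B applies with $2T$ in place of $T$.

## 9 Examples

**Example 1: CDMA with individual powers.** Let the gains be positive and independent of $n$. Write $\gamma_i=1/\rho_i-1$ for the required SINR and $\mathrm{SNR}_i$ for the received power of substream $i$. By concavity, it suffices to use allocations that are equal on all modes. The closure of the set of received powers that meet the requirements, over all block lengths, is then

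$$\mathrm{SNR}_i\ge\gamma_i\ \text{ for all }i,\qquad\sum_i\frac1{1+\gamma_i^{-1}-\mathrm{SNR}_i^{-1}}\le N.$$

This set is nonempty exactly when $\sum_i\gamma_i/(1+\gamma_i)<N$, which is the user capacity condition of [5].

**Example 2: one mode.** Let $N=1$, $w_k=1$, $\lambda_i=\lambda_{1i}>0$, $t_i=1-\rho_i$, and $t=\sum_it_i<1$. Solving (9), and solving the power control problem for $T=1$, gives

$$P^\star=\sum_i\frac{t_i}{\lambda_i}+\frac{\big(\sum_it_i\lambda_i^{-1/2}\big)^2}{1-t},\qquad P_{T=1}=\sum_i\frac{t_i}{\lambda_i}+\frac{t\sum_it_i\lambda_i^{-1}}{1-t}.$$

By the Cauchy–Schwarz inequality, $P^\star<P_{T=1}$ unless all gains are equal. The infimum over block lengths in Theorem 3 therefore cannot be replaced by $T=1$.

## 10 Conclusions

For channels with common eigenmodes and unrestricted block length, the multiuser linear QoS problem is convex on both links. Its optimum is approached by giving the substreams disjoint resources, water-filling over them, and pre-rotating each substream. On these channels, with perfect channel knowledge, superposing users brings no gain in MSE or average power as long as the processing remains linear. Without common eigenmodes, orthogonal access can be strictly worse, and we do not determine the optimum there.

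# Appendices

## A Proof of Theorem 1

The minimum of $\omega^2/(1+s)+d^2s$ over $s\ge0$ is $\omega^2-((\omega-d)^+)^2$, attained at $s=(\omega/d-1)^+$. The stated matrix therefore attains the right side of (6). It remains to prove the lower bound for an arbitrary $S$.

We replace the entrywise prices by one price matrix $G$ that acts on $S^HS$. We build $G$ along a path and bound its effect along the way.

**Dual variables.** By Lemma 1, there are $\xi_n,\eta_i\ge0$ with $\sum_n\xi_n+\sum_i\eta_i=W$ and $\xi_n+\eta_i\ge((\omega_i-d_{ni})^+)^2$. Define

$$\delta_i(\theta)=\big(\omega_i-\sqrt{\theta+\eta_i}\big)^+\quad(\theta\ge0),\qquad c_i(\theta)=\frac{\delta_i(\theta)}{\sqrt{\theta+\eta_i}}\quad(\theta>0).$$

Let $\Omega$, $\Delta(\theta)$, and $C(\theta)$ be the diagonal matrices with entries $\omega_i$, $\delta_i(\theta)$, and $c_i(\theta)$. The function $C$ is integrable, and both $C$ and $\Delta$ vanish for $\theta\ge\bar\theta=\max_i\omega_i^2$. The dual constraints and the identity $(\delta_i^2)'=-c_i$ give

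$$d_{ni}\ge\delta_i(\xi_n),\qquad\Delta(\theta)^2=\int_\theta^\infty C(\tau)\,d\tau. \tag{12}$$

**The price matrix.** Let $r_n=S^He_n$, so that $\Gamma=S^HS=\sum_nr_nr_n^H$. Let $\Pi(\theta)$ be the orthogonal projector onto the range of

$$X(\theta)=\sum_{n:\,\xi_n>\theta}C(\theta)^{1/2}r_nr_n^HC(\theta)^{1/2}.$$

It is measurable, being the pointwise limit of $X(X+\epsilon I)^{-1}$ as $\epsilon\downarrow0$. Its rank is at most the number of indices $n$ with $\xi_n>\theta$. Hence

$$\int_0^\infty\mathrm{Tr}\,\Pi(\theta)\,d\theta\le\sum_n\xi_n. \tag{13}$$

Define

$$G(\theta)=\Delta(\theta)^2+\int_0^\theta C^{1/2}(I-\Pi)C^{1/2}\,d\tau=\Delta(0)^2-\int_0^\theta C^{1/2}\Pi C^{1/2}\,d\tau. \tag{14}$$

The two expressions agree by (12). The first shows that $G(\theta)\succeq\Delta(\theta)^2$.

For $\tau<\xi_n$ we have $(I-\Pi(\tau))C(\tau)^{1/2}r_n=0$. Using (12),

$$r_n^HG(\bar\theta)r_n\le\int_{\xi_n}^\infty r_n^HC(\tau)r_n\,d\tau=r_n^H\Delta(\xi_n)^2r_n\le\sum_id_{ni}^2|S_{ni}|^2.$$

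Summing over $n$ gives

$$\mathrm{Tr}\big(G(\bar\theta)\Gamma\big)\le\sum_{n,i}d_{ni}^2|S_{ni}|^2. \tag{15}$$

**A bound for one price matrix.** For $G\succeq0$ let

$$f(G)=\mathrm{Tr}\,\Omega^2+\mathrm{Tr}\,G-2\,\mathrm{Tr}\,(\Omega G\Omega)^{1/2}.$$

This is the squared Bures–Wasserstein distance between $\Omega^2$ and $G$, and the next step is its standard variational bound [17]. With $M=I+\Gamma$, Lemma 2 gives

$$\mathrm{Tr}(\Omega^2M^{-1})+\mathrm{Tr}(GM)=\|\Omega M^{-1/2}\|_F^2+\|M^{1/2}G^{1/2}\|_F^2\ge2\|\Omega G^{1/2}\|_1=2\,\mathrm{Tr}\,(\Omega G\Omega)^{1/2}.$$

Equivalently, $\mathrm{Tr}(\Omega^2M^{-1})+\mathrm{Tr}(G\Gamma)\ge\mathrm{Tr}\,\Omega^2-f(G)$. By (15), it now suffices to show that $f(G(\bar\theta))\le W$.

**Growth along the path.** Fix $\epsilon>0$ and put $G_\epsilon=G+\epsilon I$. The function $f$ is smooth on positive definite matrices, so $\theta\mapsto f(G_\epsilon(\theta))$ is absolutely continuous. By the second form in (14), for almost every $\theta$,

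$$\frac d{d\theta}f(G_\epsilon)=\mathrm{Tr}\Big[\Pi\,C^{1/2}\big(\Omega(\Omega G_\epsilon\Omega)^{-1/2}\Omega-I\big)C^{1/2}\Big]. \tag{16}$$

We have $\Omega G_\epsilon\Omega\succeq\Omega^2(\Delta^2+\epsilon I)$, and the right side is diagonal. Lemma 2 therefore gives

$$C^{1/2}\big(\Omega(\Omega G_\epsilon\Omega)^{-1/2}\Omega-I\big)C^{1/2}\preceq\mathrm{diag}\bigg(c_i\Big(\frac{\omega_i}{\sqrt{\delta_i^2+\epsilon}}-1\Big)\bigg)\preceq I.$$

For the last inequality, note that $\delta_i=0$ implies $c_i=0$. If $\delta_i>0$, then $\omega_i-\delta_i=\sqrt{\theta+\eta_i}$, so the entry is at most $c_i(\omega_i-\delta_i)/\delta_i=1$.

Thus (16) is at most $\mathrm{Tr}\,\Pi(\theta)$. Integrate, apply (13), and let $\epsilon\downarrow0$ to obtain

$$f(G(\bar\theta))\le f(\Delta(0)^2)+\sum_n\xi_n.$$

Finally, $f(\Delta(0)^2)=\sum_i(\omega_i-\delta_i(0))^2=\sum_i\min(\omega_i^2,\eta_i)\le\sum_i\eta_i$. Hence $f(G(\bar\theta))\le W$. ∎

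## B Proofs of Corollary 1 and Theorem 2

**Corollary 1.** Let $\mathcal C$ be the set of pairs $(m,s)$, with $s_{ni}\ge0$, for which some $\alpha\in\mathcal D$ satisfies $m_i\ge1-\sum_n\phi(\alpha_{ni},s_{ni})$ for all $i$. The properties of $\phi$ and the compactness of $\mathcal D$ show that Lemma 4 applies to $\mathcal C$.

Take any positive coefficients $(\omega_i^2,d_{ni}^2)$. The minimizer in Theorem 1 defines a point of $\mathcal C$, with $\alpha$ equal to its matching. The linear form has the value $\sum_i\omega_i^2-W$ at this point. By (6), its value is at least as large at the point with coordinates $[(I+S^HS)^{-1}]_{ii}$ and $|S_{ni}|^2$. Lemma 4 places the latter point in $\mathcal C$. ∎

**Uplink, $T=1$.** Express $S$ in the basis $\{u_n\}$, and combine (3), (4), and (8).

**Downlink, $T=1$.** The argument is a Lagrangian form of uplink-downlink MSE duality [18]. Express $S$ and $A$ in the basis $\{u_n\}$. Let $\mathcal C'$ be the set of pairs $(m,q)$ for which some allocation has $m_i(\alpha,p)\le m_i$ and $\sum_ip_{ni}\le q_n$. Since $q$ bounds $p$, this set is closed, and Lemma 4 applies to it.

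Take positive coefficients $\omega_i^2$ and $\nu_n$. Put $\tilde A=\mathrm{diag}(\nu)^{1/2}A$ and $\tilde S=\mathrm{diag}(\nu)^{-1/2}S\Omega$. By (1),

$$\sum_i\omega_i^2\mathrm{MSE}_i+\sum_n\nu_nq_n=\|\tilde A^H\tilde S-\Omega\|_F^2+\|\tilde A\|_F^2+\sum_i\omega_i^2\|b_i\|^2. \tag{17}$$

The first two terms on the right equal $\sum_j(\|\tilde S^H\tilde a_j-\omega_je_j\|^2+\|\tilde a_j\|^2)$. By (4), this is at least $\sum_j\omega_j^2[(I+\tilde S^H\tilde S)^{-1}]_{jj}$.

Set $d_{ni}^2=\nu_n/\lambda_{ni}$ if $\lambda_{ni}>0$. Otherwise $\tilde S_{ni}=0$, and we set $d_{ni}=\omega_i$. The algebraic relations (3) hold for any vectors $b_i$, so the last term of (17) is at least $\sum_{n,i}d_{ni}^2|\tilde S_{ni}|^2$. By Theorem 1, (17) is at least $\sum_i\omega_i^2-W$.

This value is attained in $\mathcal C'$. Take an optimal matching, with $p_{ni}=(\omega_i/d_{ni}-1)^+/\lambda_{ni}$ on its entries of positive gain and $p_{ni}=0$ elsewhere. Lemma 4 now proves (b).

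**General $T$.** The channels $I_T\otimes H_k$ have common eigenmodes. Apply the case $T=1$ to their $NT$ modes $(n,t)$ and $LT$ symbols $(i,l)$. From the resulting allocation define

$$\alpha_{ni}=\frac1T\sum_{t,l}\alpha_{(n,t),(i,l)},\qquad p_{ni}=\frac1T\sum_{t,l}p_{(n,t),(i,l)}.$$

Then $\alpha\in\mathcal D$ and the claims about powers hold. Superadditivity and homogeneity of $\phi$ show that $m_i(\alpha,p)$ is at most the average MSE of substream $i$. ∎

## C Proofs of Theorem 3 and Proposition 1

**Optimal value.** By Theorem 2 and (3), any scheme satisfying (5) yields a feasible point of (9) with no larger cost.

Conversely, let (9) be feasible. It has a minimizer $(\alpha,p)$ because its sublevel sets are compact. The function $h_i(g)=\sum_n\phi(\alpha_{ni},g\lambda_{ni}p_{ni})$ has $h_i(1)\ge1-\rho_i>0$. Some term therefore has both arguments positive, and so $h_i'(1)>0$.

Hence there is $\kappa$ such that $h_i(1+\kappa/T)\ge h_i(1)+N/T$ for all $i$ and all large $T$. Lemma 5, applied to $(\alpha,(1+\kappa/T)p)$, gives a scheme that satisfies (5) with cost at most $(1+\kappa/T)P^\star$.

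**Feasibility.** For necessity, sum the constraints of (9) over $\mathcal I$. Only modes with a positive gain for some $i\in\mathcal I$ contribute. Each nonzero term is strictly less than $\alpha_{ni}$, and the row sums of $\alpha$ are at most one. This gives (10).

For sufficiency, choose $\epsilon>0$ so that the demands $(1+\epsilon)(1-\rho_i)$ are at most one and still satisfy (10). The max-flow min-cut theorem gives $\alpha\in\mathcal D$ with these column sums, supported on the entries with $\lambda_{ni}>0$. Large powers then satisfy all the constraints strictly.

**Water-filling.** The last construction also verifies Slater's condition. There are thus multipliers $\mu_i\ge0$ such that every optimal allocation minimizes

$$\sum_{n,i}\big[w_{k(i)}p_{ni}-\mu_i\phi(\alpha_{ni},\lambda_{ni}p_{ni})\big]$$

over $\alpha\in\mathcal D$ and $p\ge0$. Each term has the unique minimizer $p_{ni}$ stated in Proposition 1. Its minimum is $-\alpha_{ni}\big((\mu_i^{1/2}-(w_{k(i)}/\lambda_{ni})^{1/2})^+\big)^2$, which gives the condition on $\alpha$. ∎

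## D Proof of Corollary 2

Let $E_k$ be the Wiener error covariance of the symbols of user $k$, so that $TR_k=-\log\det E_k$. A unitary change of these symbols diagonalizes $E_k$ and leaves every transmit covariance unchanged. We may therefore assume that $TR_k=-\sum_{i:\,k(i)=k}\log\mathrm{MSE}_i$, where $i$ now indexes individual symbols.

Apply Theorem 2 with block length one to the extended channel, whose modes we index by $j$. With $s_{ji}=\lambda_{ji}p_{ji}$, it gives

$$\mathrm{MSE}_i\ge\Big(1-\sum_j\alpha_{ji}\Big)+\sum_{j:\,\alpha_{ji}>0}\frac{\alpha_{ji}}{1+s_{ji}/\alpha_{ji}}.$$

The right side is a convex combination, so convexity of $-\log$ yields $-\log\mathrm{MSE}_i\le\sum_j\alpha_{ji}\log(1+s_{ji}/\alpha_{ji})$.

The function $\alpha\log(1+s/\alpha)$ is concave and homogeneous, hence superadditive. Sum over the symbols of user $k$ and over the slots of each mode, and divide by $T$. This gives (11). ∎

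## E Proof of Theorem 4

Write $\Lambda_k=H_kH_k^H$ and $Z=\Lambda_1+\Lambda_2$. All received signals lie in the range of $Z$, so we may assume $Z\succ0$. Then $\Lambda_1-r\Lambda_2$ is nonsingular for all but finitely many $r>0$. For such $r$, let $\Pi_r$ project onto its positive eigenspace.

**Choice of weights.** We claim that some $\Pi_r$ fails to commute with $\Lambda_1$. Suppose not. Each $\Pi_r$ then commutes with $\Lambda_2$ as well.

Split the space orthogonally into minimal subspaces invariant under both $\Lambda_k$. On each of them, $\Pi_r$ is $0$ or $I$. Hence $Z^{-1/2}\Lambda_1Z^{-1/2}-\frac r{1+r}I$ is definite there for all but finitely many $r>0$. The eigenvalues of $Z^{-1/2}\Lambda_1Z^{-1/2}$ lie in $[0,1]$, so they must coincide on that subspace. Thus $\Lambda_1$ is a multiple of $Z$ on each subspace, and $\Lambda_1$ commutes with $\Lambda_2$. This contradicts the hypothesis.

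Fix such an $r$. Put $w_1=c$ and $w_2=c/r$, with $c>0$ so small that

$$\Lambda_1/w_1+\Lambda_2/w_2\succ2I. \tag{18}$$

**An auxiliary convex problem.** For transmit covariances $Q_k\succeq0$, let $V_k=H_kQ_kH_k^H$ and $V=V_1+V_2$. Consider the following convex function, a priced form of the sum-MSE objective of [6]:

$$\Psi=\mathrm{Tr}(I+V)^{-1}+\sum_kw_k\mathrm{Tr}\,Q_k.$$

It has a minimizer $(Q_1^\star,Q_2^\star)$, with value $\Psi^\star$. By strict convexity in $V$, all minimizers have the same $V=V^\star$. Put $F=(I+V^\star)^{-1}$. Every minimizer satisfies the optimality conditions $Y_k=w_kI-H_k^HF^2H_k\succeq0$ and $Y_kQ_k=0$. These imply

$$\Lambda_k/w_k\preceq F^{-2},\qquad\Lambda_kF^2V_k=w_kV_k. \tag{19}$$

We show that *no minimizer has $V_1$ commuting with $V^\star$*. Otherwise $V_1$, $V_2$, and $F$ have a common orthonormal eigenbasis. By (19), a basis vector $u$ with $V_ku\ne0$ satisfies $(\Lambda_k/w_k)u=F^{-2}u$. No basis vector has $V_1u=V_2u=0$, since then $Fu=u$ and (19) would contradict (18).

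Let $\Pi$ project onto the range of $V_1$. Its range is spanned by eigenvectors of $\Lambda_1$ and its kernel by eigenvectors of $\Lambda_2$. So $\Pi$ commutes with both matrices. By (19), the nonsingular matrix $\Lambda_1/w_1-\Lambda_2/w_2=(\Lambda_1-r\Lambda_2)/c$ is positive semidefinite on this range and negative semidefinite on this kernel. Hence $\Pi=\Pi_r$, contrary to the choice of $r$.

**Choice of requirements.** Factor $Q_k^\star=B_kB_k^H$ with $B_k$ of full column rank, and use the columns as the vectors $b_i$. Since $Y_{k(i)}b_i=0$, each $s_i$ is nonzero. The Wiener MSEs of this scheme therefore lie in $(0,1)$, and we take them as the $\rho_i$. Its cost is $P=\sum_kw_k\mathrm{Tr}\,Q_k^\star$.

Consider a scheme of block length $T$ that satisfies (5) at cost $P+\epsilon$. Let $Q_k$, $V_k$, $V$, and $\Psi$ now refer to the whole block. Let a bar denote $I_T\otimes(\cdot)$, and put $D=V-\bar V^\star$.

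The sum of the Wiener MSEs is $T(L-N)+\mathrm{Tr}(I+V)^{-1}$, so (5) gives $\mathrm{Tr}(I+V)^{-1}\le T\,\mathrm{Tr}\,F$. The identity $(I+V)^{-1}=\bar F-\bar FD\bar F+\bar FD(I+V)^{-1}D\bar F$ then yields

$$T\epsilon\ge\Psi-T\Psi^\star=\|(I+V)^{-1/2}D\bar F\|_F^2+\sum_k\mathrm{Tr}(\bar Y_kQ_k). \tag{20}$$

In particular, $\epsilon\ge0$.

**A gap uniform in $T$.** Suppose that a sequence of orthogonal schemes satisfying (5) has $\epsilon\to0$. The powers are bounded, so $\mathrm{Tr}(I+V)=O(T)$. Lemma 2 and (20) give

$$\|D\|_1\le\|(I+V)^{1/2}\|_F\,\|(I+V)^{-1/2}D\bar F\|_F\,\|F^{-1}\|=O(T\sqrt\epsilon).$$

Let $\Pi$ project onto the range of $V_1$. Orthogonality gives $V_1=\Pi V=V\Pi$, and hence

$$V_1\bar V^\star-\bar V^\star V_1=D\Pi\bar V^\star-\bar V^\star\Pi D.$$

This commutator also has trace norm $O(T\sqrt\epsilon)$.

Let a hat denote the average of the $T$ diagonal blocks, so that $\|\hat X\|_1\le\|X\|_1/T$ and $\hat V_k=H_k\hat Q_kH_k^H$. We obtain

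$$\hat V\to V^\star,\qquad \hat V_1V^\star-V^\star\hat V_1\to0,\qquad \sum_kw_k\mathrm{Tr}\,\hat Q_k\to P.$$

A limit point of the bounded sequence $(\hat Q_1,\hat Q_2)$ is then a minimizer of $\Psi$ whose $V_1$ commutes with $V^\star$. This was excluded above. ∎

## F Proof of Proposition 2

**Assigning the modes.** By convexity, (9) has a minimizer that is constant within each class. Fix its ratios $\sigma_{ni}=p_{ni}/\alpha_{ni}$, with $\sigma_{ni}=0$ where $\alpha_{ni}=0$. Problem (9) becomes a linear program with one variable per mode and class, and with value $P^\star$. Apart from nonnegativity, it has one constraint per mode and two per class.

Take an optimal vertex, and let $N'$ be the number of modes it uses. At most $N'+2J$ of these constraints are tight, so at most $N'+2J$ variables are positive. Adding at most $2J$ copies of modes therefore gives each user private access to all the modes it uses.

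**Removing the time sharing.** Fix a user, and let $\lambda_{(1)}\ge\dots\ge\lambda_{(M)}$ be its positive gains on these modes. By Lemma 1, its columns of $\alpha$ are an average of matchings. Each matching, with powers $\sigma_{ni}$, is a parallel transmission with some MSE vector $m$. The average of these vectors is at most $\rho$ entrywise, and the average power is the user's power in the allocation.

Let $m^\uparrow$ be $m$ in increasing order. At most $M$ of its entries are below one. By the rearrangement inequality, the power of the matching is at least the convex function

$$h(m^\uparrow)=\sum_{j}\frac{1/m_j^\uparrow-1}{\lambda_{(j)}},$$

where $j$ runs over the entries with index at most $M$.

Let $\bar m$ be the average of the vectors $m^\uparrow$. A parallel transmission over the strongest modes attains the MSEs $\bar m$ with power $h(\bar m)$, which is at most the user's power. The vector $\bar m$ majorizes the average of the unsorted vectors. By Lemma 3, a unitary pre-rotation turns the former MSEs into the latter, as in [1]. The requirements are then met with $T=1$. ∎
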